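\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\bchi}{\boldsymbol{\chi}}

\title{Robust Stability of Suboptimal Moving Horizon Estimation with
Horizon-Independent Gains using Spliced Candidate Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies suboptimal moving horizon estimation with an undiscounted cost for nonlinear systems with additive disturbances. If the solver merely improves on an observer-based candidate solution, the estimator is known to be robustly exponentially stable, with constants that grow with the horizon $N$. We show that, for costs of degree $a$, the worst-case disturbance gain of this scheme is of order $N^{1/a}$. We remove this growth by splicing the solver output with observer trajectories, a step that never increases the cost. Under the hypotheses of the known result, the stability constants are then independent of $N$, for any solver and any number of iterations. Horizon-independent stability extends to non-exponential detectability and robustly asymptotically stable observers, provided that the output map has a modulus of continuity, the cost outgrows the settling time of the detectability bound, and either the disturbances are unconstrained or the observer is feasible with summable transient cost. For exponentially detectable systems, the condition on the cost is superlogarithmic growth, and it cannot be weakened for the proposed scheme.
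\end{abstract}

\section{Introduction}

Moving horizon estimation (MHE) reconstructs the state of a nonlinear system by fitting a model trajectory to the $N$ most recent measurements \citep{Rawlings2017}. The fitting problem is nonconvex in general, and in real time the solver has to be stopped early. A useful stability guarantee should therefore apply to whatever the solver has found by then. It should also apply to the cost that the user wants to minimize, typically an undiscounted sum of squares, and it should not deteriorate when more data are included.

The first of these requirements was met by \citet{Schiller2021}, who adapted an idea from suboptimal model predictive control (MPC) due to \citet{Scokaert1999}. Their main theorem concerns exponentially detectable systems with a Lipschitz output map and costs bounded by powers of a common degree. It states that every feasible solution that is at most as expensive as the trajectory of an exponentially stable auxiliary observer gives a robustly exponentially stable estimate. However, the constants grow like $\rho^{-N}$, where $\rho<1$ is the rate of the observer. The authors name more general system classes and guarantees that improve with $N$ as goals for further work.

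Subsequent work obtained better constants by changing the objective. \citet{Schiller2023a} treat non-additive disturbances and a re-initialized observer, and they derive horizon-independent gains for a time-discounted cost. \citet{Schiller2023b} minimize a discounted cost over observer trajectories and recover the gains of the observer as $N\to\infty$. Both papers require exponential stability of the observer. Non-exponential detectability is covered, with discounted costs and mainly for full information estimation, by \citet{Knuefer2023} and \citet{Schiller2023c}. For undiscounted costs, \citet{Allan2021a} establish robust exponential stability of full information estimation under exponential detectability and stabilizability. These three results rely on solutions that are globally optimal or, in the first case, optimal up to a fixed factor. The inexact schemes of \citet{Hu2017} and \citet{Alessandri2025} likewise compare the attained cost with the unknown optimum. We are not aware of a published result with horizon-independent gains for an undiscounted cost and an arbitrary solver.

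In this paper, we provide such a result. The weakness of a single cost comparison is that the solver may save a little at each of $N$ stages and spend the total on the last one. We exclude this by \emph{splicing}: the end of the solver's trajectory is replaced by an observer-based continuation whenever that is cheaper. The objective is not modified, the cost never increases, and global minimizers are left unchanged. Our results are as follows.
\begin{enumerate}
\item Under the hypotheses of \citet{Schiller2021}, the spliced estimator is robustly exponentially stable with constants that are the same for all $N$, including $N=\infty$. The influence of the prior decays with $N$ (Theorems~\ref{thm:window} and~\ref{thm:main}).
\item The same theorems give horizon-independent robust asymptotic stability without exponential detectability, exponential observers, Lipschitz continuity or power-law costs. We need a modulus of continuity of the output map and a growth condition on the cost at infinity. In addition, either the disturbances must be unconstrained, or the observer must be feasible with summable transient cost.
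\item Without splicing, the worst-case gain is of order $N^{1/a}$ for costs of degree $a$. For exponentially detectable systems, our growth condition is sharp for the proposed scheme (Propositions~\ref{prop:upper} and~\ref{prop:lower}).
\end{enumerate}

Several ingredients are borrowed. Completing partial solutions by a base policy is the rollout principle of \citet{Bertsekas1997}, and dynamic programming over finitely many sampled states was used for estimation by \citet{Godsill2001}. Conditions on the tails of the cost appear in the analysis of incompletely optimized MPC by \citet{Gruene2010}. Our Lyapunov-like sequence adds a cost to a storage function, as do \citet{Grimm2005} and the Q-function of \citet{Allan2021a}.

Section~\ref{sec:setup} introduces the estimator and two splicing rules. Section~\ref{sec:stability} contains the stability analysis, and Section~\ref{sec:example} gives an example that establishes the two lower bounds.

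\textit{Notation:} We write $\I_{[a,b]}$ for the integers in $[a,b]$, $\I_{\ge a}$ for those not smaller than $a$, and $|\cdot|$ for the Euclidean norm. Bold symbols are sequences. Empty sums and maxima are zero. The class $\Kinf$ consists of the continuous, strictly increasing, unbounded functions on $\R_{\ge0}$ that vanish at zero. A function $\beta:\R_{\ge0}\times\I_{\ge0}\to\R_{\ge0}$ is in $\KL$ if each $\beta(\cdot,k)$ is continuous, strictly increasing and zero at zero, and each $\beta(r,\cdot)$ is nonincreasing with limit zero. It is \emph{exponential} if $\beta(r,k)=cr\eta^k$ with $c\ge1$ and $\eta\in(0,1)$. We often use $\alpha(r+s)\le\alpha(2r)+\alpha(2s)$ for $\alpha\in\Kinf$.

\section{Problem setup}\label{sec:setup}

\subsection{System description and basic definitions}

Let $\X,\W\subseteq\R^n$ and $\V\subseteq\R^p$ be nonempty and closed, and let $f:\X\to\X$ and $h:\X\to\R^p$. The system is
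\begin{equation}\label{eq:sys}
x(t+1)=f(x(t))+w(t),\qquad y(t)=h(x(t))+v(t).
\end{equation}
A \emph{trajectory} is a solution of \eqref{eq:sys} on a time interval with all states in $\X$, all process disturbances in $\W$ and all noise values in $\V$. The true system follows a trajectory on $\I_{\ge0}$, and we set $d_0(i):=|w(i)|+|v(i)|$.

\begin{assumption}\label{ass:h}
There is $\mu\in\Kinf$ with $|h(x)-h(\xi)|\le\mu(|x-\xi|)$ for all $x,\xi\in\X$.
\end{assumption}

A state estimator computes $z(t)\in\X$ from an initial guess $z(0)=\bar x_0\in\X$ and the outputs $y(0),\dots,y(t-1)$. We use the following standard notions of stability and detectability \citep[cf.][]{Allan2021b,Knuefer2023}.

\begin{definition}[RGAS, RGES]\label{def:rgas}
An estimator is \emph{robustly globally asymptotically stable} (RGAS) if there is $\beta_z\in\KL$ such that, for all trajectories, all $\bar x_0\in\X$ and all $t\in\I_{\ge0}$,
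\begin{equation}\label{eq:rgas}
|x(t)-z(t)|\le\max\Big\{\beta_z(|x(0)-\bar x_0|,t),\ \max_{0\le i<t}\beta_z(d_0(i),t-i)\Big\}.
\end{equation}
It is \emph{robustly globally exponentially stable} (RGES) if $\beta_z$ can be taken exponential.
\end{definition}

\begin{definition}[i-IOSS]
System \eqref{eq:sys} is \emph{incrementally input/output-to-state stable} (i-IOSS) if there is $\beta\in\KL$ such that any two trajectories on $\I_{[s,m]}$, with states $x,\chi$ and process disturbances $w,\omega$, satisfy
\begin{equation}\label{eq:ioss}
|x(m)-\chi(m)|\le\max\Big\{\beta(|x(s)-\chi(s)|,m-s),\ \max_{s\le i<m}\beta(\Delta(i),m-i)\Big\},
\end{equation}
where $\Delta(i):=|w(i)-\omega(i)|+|h(x(i))-h(\chi(i))|$. It is \emph{e-IOSS} if $\beta$ can be taken exponential.
\end{definition}

\citet{Schiller2021} define RGES and e-IOSS with sums in place of maxima. The two forms are equivalent up to the values of the constants and rates, since for $r_k\ge0$
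\begin{equation}\label{eq:summax}
\sup_k\eta^kr_k\le\sum_{k\ge0}\eta^kr_k\le\frac{1}{1-\sqrt\eta}\,\sup_k\eta^{k/2}r_k .
\end{equation}

\subsection{Suboptimal moving horizon estimator}

Let $N\in\I_{\ge1}\cup\{\infty\}$, where $N=\infty$ means full information estimation. At time $t$, put $N_t:=\min\{t,N\}$ and $t_0:=t-N_t$. We suppress the dependence on $t$ of all quantities that belong to the current window. The decision variable is a state sequence $\bchi=\{\chi(t_0),\dots,\chi(t)\}$. It determines the disturbance estimates
\[
\omega(i):=\chi(i+1)-f(\chi(i)),\qquad \nu(i):=y(i)-h(\chi(i)),\qquad i\in\I_{[t_0,t-1]},
\]
and it is \emph{feasible} if all its states lie in $\X$, all $\omega(i)$ in $\W$ and all $\nu(i)$ in $\V$. Given a prior $\bar x\in\X$, its cost is
\begin{equation}\label{eq:cost}
J(\bchi):=\Gamma(\chi(t_0),\bar x)+\sum_{i=t_0}^{t-1}l(\omega(i),\nu(i)).
\end{equation}

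\begin{assumption}\label{ass:cost}
There are $\gamma,\bar\gamma\in\Kinf$ such that, for all arguments,
\[
\gamma(|\chi-\bar x|)\le\Gamma(\chi,\bar x)\le\bar\gamma(|\chi-\bar x|),\qquad
\gamma(|\omega|+|\nu|)\le l(\omega,\nu)\le\bar\gamma(|\omega|+|\nu|).
\]
\end{assumption}

\begin{assumption}\label{ass:growth}
With $\beta$ from \eqref{eq:ioss}, $\lim_{r\to\infty}\beta\big(2r,\lceil\varepsilon\gamma(r)\rceil\big)=0$ for every $\varepsilon>0$.
\end{assumption}

Assumption~\ref{ass:growth} says that the price of a large error outgrows the time that this error needs to settle. It does not restrict the cost near zero.

\begin{remark}\label{rem:growth}
(i) If $\beta$ is exponential, taking logarithms shows that Assumption~\ref{ass:growth} is equivalent to $\gamma(r)/\ln r\to\infty$ as $r\to\infty$. This admits all positive powers, mixtures of different powers, and the Huber loss.

(ii) Suitable costs exist for every $\beta$. It suffices that $\gamma(r)\ge r\min\{k:\beta(2r,k)\le1/r\}$ for $r\ge1$.

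(iii) Let $\X$ be compact with diameter $D$, and let Assumption~\ref{ass:h} hold. Then the first arguments of $\beta$ in \eqref{eq:ioss} are at most $R:=2D+\mu(D)$. We may thus replace $\beta$ by $\beta(\min\{r,R\},k)+2^{-k}r/(1+r)$, and Assumption~\ref{ass:growth} holds for every $\gamma\in\Kinf$.
\end{remark}

\begin{definition}[Suboptimal Estimator]
At time $t$, an arbitrary solver returns a feasible sequence $\bchi$. One of the two splicing rules below turns $\bchi$ into a sequence $\hat\bchi$. The state estimate is $\hat x(t):=\hat\chi(t)$.
\end{definition}

Nothing beyond feasibility is required of $\bchi$. If the solver fails or is not run, the observer trajectory takes its place.

\subsection{Spliced candidate solutions}

The first rule retains the constraints $\W$ and $\V$. It uses an auxiliary observer
\begin{equation}\label{eq:obs}
z(i+1)=f(z(i))+L\big(z(i),y(i)-h(z(i))\big).
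\end{equation}

\begin{assumption}\label{ass:obs}
The observer \eqref{eq:obs} has the following properties, where $\mu$ is enlarged if necessary.
\begin{enumerate}
\item[(a)] It satisfies \eqref{eq:rgas} with some $\beta_z\in\KL$, and $|L(z,\nu)|\le\mu(|\nu|)$.
\item[(b)] For every trajectory of \eqref{eq:sys} and every initial guess in $\X$, its states stay in $\X$, its corrections $L$ in $\W$, and its residuals $y-h(z)$ in $\V$.
\item[(c)] With $\psi(r):=\bar\gamma(2r+\mu(2r))$, the series $S(r):=\sum_{k\ge0}\psi(\mu(\beta_z(r,k)))$ converges for every $r\ge0$.
\end{enumerate}
\end{assumption}

By time invariance, (a) and (b) also apply when the observer is started at a later time.

\begin{definition}[Restart Splice]
Let $\tilde\bchi$ be the solution of \eqref{eq:obs} started from $\bar x$ at time $t_0$. For $s\in\I_{[t_0,t]}$, let $\bchi^s$ agree with $\bchi$ up to time $s$ and follow \eqref{eq:obs} from $\chi(s)$ afterwards. Then $\hat\bchi$ is a cheapest sequence among $\tilde\bchi,\bchi^{t_0},\dots,\bchi^t$.
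\end{definition}

The second rule requires $\W=\R^n$ and $\V=\R^p$, so that every sequence in $\X$ is feasible. In return, it needs no structure of the auxiliary estimator.

\begin{definition}[Switching Splice]
Let $Z(i)\subseteq\X$, $i\in\I_{[t_0,t]}$, be finite sets with $\chi(i)\in Z(i)$ and $\bar x\in Z(t_0)$. Then $\hat\bchi$ is a minimizer of $J$ over $Z(t_0)\times\dots\times Z(t)$.
\end{definition}

The basic choice is $\bar x=z(t_0)$ and $Z(i)=\{\chi(i),z(i)\}$, where $z$ is an auxiliary estimator.

Both rules return a feasible sequence with $J(\hat\bchi)\le J(\bchi)$; note that $\bchi^t=\bchi$. We resolve ties in favor of $\bchi$, so a global minimizer is never altered. The restart splice takes $N_t(N_t+3)/2$ observer steps and stage cost evaluations in addition to evaluating $J(\bchi)$. The switching splice is a shortest path problem. If each $Z(i)$ has at most $K$ elements, dynamic programming solves it with at most $K^2N_t$ stage cost evaluations, which is $4N_t$ for the basic choice. Neither rule needs to know $\beta$, $\beta_z$ or $\mu$.

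We distinguish two settings:
\begin{itemize}
\item[(R)] the restart splice is used and Assumption~\ref{ass:obs} holds;
\item[(S)] the switching splice is used, $\W=\R^n$ and $\V=\R^p$.
\end{itemize}
We speak of the \emph{exponential case} if $\beta(r,k)=cr\eta^k$ is exponential, $\mu$ is linear, $\gamma(r)=\underline c\,r^a$ and $\bar\gamma(r)=\bar c\,r^a$ for some $a>0$, and, in setting (R), $\beta_z$ is exponential. Assumptions~\ref{ass:growth} and~\ref{ass:obs}(c) are then automatic. The hypotheses of \citet{Schiller2021}, where the initial guess of the observer is arbitrary, are an instance of the exponential case of setting (R).

\section{Robust stability of suboptimal MHE}\label{sec:stability}

Throughout this section, the system is i-IOSS and Assumptions~\ref{ass:h}, \ref{ass:cost} and~\ref{ass:growth} hold. For the sequence $\hat\bchi$, we write $\hat l(i)$ for the stage costs, and
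\[
e(i):=|x(i)-\hat\chi(i)|,\qquad \bar e:=|x(t_0)-\bar x|.
\]
We also define
\begin{equation}\label{eq:d}
d(i):=\begin{cases}d_0(i)&\text{in setting (R)},\\ d_0(i)+\delta(i)+\delta(i+1)&\text{in setting (S)},\end{cases}
\qquad \delta(i):=\min_{\zeta\in Z(i)}|x(i)-\zeta|.
\end{equation}

Two lemmas prepare the main result. The first bounds errors by costs. It is a variant of the $\KL$ lemma of \citet{Sontag1998} in which the majorant $\gamma$ is prescribed.

\begin{lemma}\label{lem:sum}
There is $\alpha\in\Kinf$, depending only on $\beta$ and $\gamma$, such that every feasible $\hat\bchi$ satisfies
\begin{equation}\label{eq:diss}
\sum_{m=s}^{q}\alpha(e(m))\le\gamma(e(s)/2)+\sum_{i=s}^{q-1}\big(\hat l(i)+\gamma(d_0(i))\big),\qquad t_0\le s\le q\le t .
\end{equation}
In the exponential case, one can take $\alpha(r)=c_\alpha r^a$ with $c_\alpha:=\underline c\,(1-\eta^a)/(2c)^a$.
\end{lemma}

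\begin{proof}
We first construct $\alpha\in\Kinf$ with
\begin{equation}\label{eq:major}
\sum_{k\ge0}\alpha(\beta(2r,k))\le\gamma(r)\qquad\text{for all }r\ge0 .
\end{equation}
In the exponential case, the stated $\alpha$ gives equality. In general, for $b>0$, let $\tau_b(r)$ be the number of $k\in\I_{\ge0}$ with $\beta(2r,k)>b$. This number is finite, nondecreasing in $r$, nonincreasing in $b$, and zero if $\beta(2r,0)\le b$. For each $\varepsilon>0$, Assumption~\ref{ass:growth} gives $\tau_b(r)\le\lceil\varepsilon\gamma(r)\rceil$ for large $r$. Hence $\tau_b(r)/\gamma(r)\to0$ as $r\to\infty$, and
\[
A(b):=\sup_{r>0}\tau_b(r)/\gamma(r)
\]
is finite and nonincreasing in $b$.

Moreover, $A(b)\to0$ as $b\to\infty$. Indeed, given $\varepsilon>0$, choose $R$ with $\tau_1(r)\le\varepsilon\gamma(r)$ for $r\ge R$. If $b\ge\max\{1,\beta(2R,0)\}$, then $\tau_b$ vanishes on $[0,R]$ and $\tau_b\le\tau_1$, so $A(b)\le\varepsilon$.

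Now choose $b_j>0$, $j\ge1$, with $b_{j+1}\ge b_j+1$ and $A(b_j)\le2^{-j-1}$, and set
\[
\pi(b):=\frac{\exp(-b)}{2(1+A(b))}+\sum_{j\ge1}\mathbf 1_{[b_j,b_j+1)}(b),\qquad \alpha(r):=\int_0^r\pi(b)\,db .
\]
The function $\pi$ is measurable, positive and bounded, and its integral is infinite. Thus $\alpha\in\Kinf$. Since $\int_0^\infty\pi(b)A(b)\,db\le\frac12+\frac12$, exchanging sum and integral yields
\[
\sum_{k\ge0}\alpha(\beta(2r,k))=\int_0^\infty\pi(b)\tau_b(r)\,db\le\gamma(r),
\]
which is \eqref{eq:major}.

Next, let $\hat\omega,\hat\nu$ be the disturbance estimates of $\hat\bchi$ and put $\hat d(i):=|\hat\omega(i)|+|\hat\nu(i)|$. The true and the estimated trajectory have the same outputs, so $h(x(i))-h(\hat\chi(i))=\hat\nu(i)-v(i)$ and $\Delta(i)\le2\max\{\hat d(i),d_0(i)\}$. By \eqref{eq:ioss},
\[
\alpha(e(m))\le\alpha(\beta(e(s),m-s))+\sum_{i=s}^{m-1}\Big(\alpha(\beta(2\hat d(i),m-i))+\alpha(\beta(2d_0(i),m-i))\Big).
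\]
Summing over $m\in\I_{[s,q]}$ and using \eqref{eq:major} and $\gamma(\hat d(i))\le\hat l(i)$ proves \eqref{eq:diss}.
\end{proof}

The second lemma goes in the opposite direction. Splicing bounds every tail of the cost by the error at the beginning of that tail.

\begin{lemma}\label{lem:tail}
In settings (R) and (S), there is $\sigma\in\Kinf$, depending only on $\beta,\bar\gamma,\mu$ and, in setting (R), on $\beta_z$, such that
\begin{align}
\sum_{i=s}^{t-1}\hat l(i)&\le\sigma(e(s))+\sum_{i=s}^{t-1}\sigma(d(i))\qquad\text{for all }s\in\I_{[t_0,t]},\label{eq:tail}\\
J(\hat\bchi)&\le\sigma(\bar e)+\sum_{i=t_0}^{t-1}\sigma(d(i)).\label{eq:total}
\end{align}
In the exponential case, $\sigma(r)$ is a constant multiple of $r^a$.
\end{lemma}

\begin{proof}
\emph{Setting (R).} The function $S$ is increasing, vanishes at zero, and is continuous by dominated convergence. Hence $\sigma:=S+\psi\in\Kinf$. Start the observer from some $\xi\in\X$ at time $s$. Its residual $\nu(m)$ at time $m$ satisfies $|\nu(m)|\le\mu(|x(m)-z(m)|)+d_0(m)$, and its stage cost is at most
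\[
\bar\gamma\big(|\nu(m)|+\mu(|\nu(m)|)\big)\le\psi\big(\mu(|x(m)-z(m)|)\big)+\psi(d_0(m)).
\]
Insert \eqref{eq:rgas} with initial time $s$, bound the maximum by a sum after applying $\psi\circ\mu$, and sum over $m\in\I_{[s,t-1]}$. The total stage cost $T_s(\xi)$ of this observer run then satisfies
\begin{equation}\label{eq:run}
T_s(\xi)\le\sigma(|x(s)-\xi|)+\sum_{i=s}^{t-1}\sigma(d_0(i)).
\end{equation}
Since $J(\hat\bchi)\le J(\tilde\bchi)=T_{t_0}(\bar x)$, we obtain \eqref{eq:total}.

For \eqref{eq:tail}, it suffices to show $\sum_{i=s}^{t-1}\hat l(i)\le T_s(\hat\chi(s))$. If $\hat\bchi=\tilde\bchi$, or if $\hat\bchi=\bchi^q$ with $q\le s$, then $\hat\bchi$ follows the observer from time $s$ on, and equality holds. If $\hat\bchi=\bchi^q$ with $q>s$, then $\hat\bchi$ and $\bchi^s$ agree up to time $s$. Canceling their common terms in $J(\hat\bchi)\le J(\bchi^s)$ gives the claim.

\emph{Setting (S).} Applying \eqref{eq:ioss} over one step with zero process disturbances shows that
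\[
|f(x)-f(\xi)|+|h(x)-h(\xi)|\le\mu_1(|x-\xi|),\qquad \mu_1(r):=\beta(r+\mu(r),1)+\mu(r).
\]
Define $\sigma(r):=\bar\gamma(2r)+\bar\gamma(2\mu_1(r))$, and let $\zeta(i)\in Z(i)$ be a point closest to $x(i)$. A step from $\xi\in\X$ at time $i$ to $\zeta(i+1)$ has the disturbance estimates
\[
\omega=\zeta(i+1)-x(i+1)+w(i)+f(x(i))-f(\xi),\qquad \nu=v(i)+h(x(i))-h(\xi).
\]
Therefore $|\omega|+|\nu|\le d(i)+\mu_1(|x(i)-\xi|)$, and the step costs at most
\[
\bar\gamma(2d(i))+\bar\gamma\big(2\mu_1(|x(i)-\xi|)\big).
\]
This is at most $\sigma(d(i))$ for $\xi=\zeta(i)$, and at most $\sigma(d(i))+\sigma(e(i))$ for $\xi=\hat\chi(i)$. Comparing the minimizer $\hat\bchi$ with the sequence $\{\hat\chi(t_0),\dots,\hat\chi(s),\zeta(s+1),\dots,\zeta(t)\}$ now gives \eqref{eq:tail}. Finally, $\bar x\in Z(t_0)$ implies $\delta(t_0)\le\bar e$, so $\Gamma(\zeta(t_0),\bar x)\le\bar\gamma(2\bar e)\le\sigma(\bar e)$. Comparing $\hat\bchi$ with $\{\zeta(t_0),\dots,\zeta(t)\}$ gives \eqref{eq:total}.

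In the exponential case, both formulas for $\sigma$ are multiples of $r^a$.
\end{proof}

Although no term in Lemmas~\ref{lem:sum} and~\ref{lem:tail} is discounted, together they force the estimator to forget the past.

\begin{theorem}\label{thm:window}
Let system \eqref{eq:sys} be i-IOSS, let Assumptions~\ref{ass:h}, \ref{ass:cost} and~\ref{ass:growth} hold, and consider setting (R) or (S). There is $\beta_*\in\KL$, depending only on $\beta,\gamma,\bar\gamma,\mu$ and, in setting (R), on $\beta_z$, such that
\begin{equation}\label{eq:window}
|x(t)-\hat x(t)|\le\max\Big\{\beta_*(|x(t_0)-\bar x|,N_t),\ \max_{t_0\le i<t}\beta_*(d(i),t-i)\Big\}
\end{equation}
for all $N\in\I_{\ge1}\cup\{\infty\}$, all $t\in\I_{\ge0}$, all priors $\bar x\in\X$ and all solver outputs. In the exponential case, $\beta_*$ can be taken exponential.
\end{theorem}

\begin{proof}
Let $\bar\sigma:=\gamma+\sigma$ and $g(i):=\hat l(i)+\gamma(d_0(i))$. For $s\in\I_{[t_0,t]}$, define
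\begin{align*}
H(s)&:=\max_{s\le q\le t}\Big(\sum_{m=s}^{q}\alpha(e(m))-\sum_{i=s}^{q-1}g(i)\Big),\\
P(s)&:=H(s)+\sum_{i=s}^{t-1}\big(\hat l(i)-\sigma(d(i))\big).
\end{align*}
Here $H$ is an available storage in the sense of \citet{Willems1972}, taken along the given pair of trajectories. We establish four properties of $P$.

First, the definitions give
\begin{equation}\label{eq:P1}
P(t)=\alpha(e(t)).
\end{equation}
Second, $H(s)\le\gamma(e(s)/2)$ by \eqref{eq:diss}. With \eqref{eq:tail}, this yields
\begin{equation}\label{eq:P2}
P(s)\le\bar\sigma(e(s)).
\end{equation}
Third, for $s<t$, restricting the maximum to $q\ge s+1$ shows $H(s)\ge\alpha(e(s))-g(s)+H(s+1)$. The stage cost $\hat l(s)$ thus cancels in $P(s+1)-P(s)$, and $d_0\le d$ gives
\begin{equation}\label{eq:P3}
P(s+1)\le P(s)-\alpha(e(s))+\bar\sigma(d(s)).
\end{equation}
Fourth, $e(t_0)/2\le\max\{|\hat\chi(t_0)-\bar x|,\bar e\}$, so
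\begin{equation}\label{eq:prior}
\gamma(e(t_0)/2)\le\Gamma(\hat\chi(t_0),\bar x)+\gamma(\bar e).
\end{equation}
Together with \eqref{eq:total}, this implies
\begin{equation}\label{eq:P4}
P(t_0)\le\gamma(\bar e)+J(\hat\bchi)-\sum_{i=t_0}^{t-1}\sigma(d(i))\le\bar\sigma(\bar e).
\end{equation}

The sequence $P$ may be negative before time $t$, but we only need upper bounds, and a comparison argument as in \citet{Jiang2001} applies. Put $Q(s):=\max\{P(s),0\}$ and $\kappa:=\alpha\circ\bar\sigma^{-1}\in\Kinf$. By \eqref{eq:P2} and \eqref{eq:P3},
\[
P(s+1)\le Q(s)-\kappa(Q(s))+\bar\sigma(d(s)).
\]
Define
\[
\varphi(r):=\max_{0\le u\le r}\big(u-\kappa(u)/2\big),\qquad \theta(r):=\kappa^{-1}(2\bar\sigma(r))+\bar\sigma(r).
\]
If $\bar\sigma(d(s))\le\kappa(Q(s))/2$, then $P(s+1)\le\varphi(Q(s))$. Otherwise $Q(s)\le\kappa^{-1}(2\bar\sigma(d(s)))$, and so $P(s+1)\le\theta(d(s))$. Both bounds are nonnegative, hence
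\[
Q(s+1)\le\max\{\varphi(Q(s)),\theta(d(s))\}.
\]
The function $\varphi$ is continuous and nondecreasing, with $\varphi(0)=0$ and $\varphi(r)<r$ for $r>0$. Its iterates $\varphi^k(r)$ therefore decrease to zero. Iterating from $t_0$ to $t$ and using \eqref{eq:P1} and \eqref{eq:P4}, we get
\[
\alpha(e(t))\le\max\Big\{\varphi^{N_t}(\theta(\bar e)),\ \max_{t_0\le i<t}\varphi^{t-1-i}(\theta(d(i)))\Big\}.
\]
This proves \eqref{eq:window} with $\beta_*(r,k):=\alpha^{-1}\big(\varphi^{\max\{k-1,0\}}(\theta(r))\big)+2^{-k}r$.

In the exponential case, $\bar\sigma(r)=c_\sigma r^a$ with $c_\sigma\ge\underline c>c_\alpha$. Let $\vartheta:=1-c_\alpha/c_\sigma\in(0,1)$. Then \eqref{eq:P2} and \eqref{eq:P3} give $P(s+1)\le\vartheta P(s)+c_\sigma d(s)^a$, and therefore
\begin{equation}\label{eq:explicit}
|x(t)-\hat x(t)|^a\le\frac{1}{1-\vartheta}\Big(\vartheta^{N_t}\bar e^{\,a}+\sum_{i=t_0}^{t-1}\vartheta^{t-1-i}d(i)^a\Big).
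\end{equation}
By \eqref{eq:summax}, this implies \eqref{eq:window} with $\beta_*(r,k)=Cr\lambda^k$, where $\lambda:=\vartheta^{1/(2a)}$ and $C\ge1$ depends only on $\vartheta$ and $a$.
\end{proof}

It remains to choose the prior.

\begin{theorem}\label{thm:main}
Suppose that the hypotheses of Theorem~\ref{thm:window} hold.
\begin{enumerate}
\item[(a)] Let $z$ be the observer \eqref{eq:obs} in setting (R), or any RGAS estimator with $z(i)\in Z(i)$ in setting (S). Let $z(0)=\bar x_0$ and $\bar x=z(t_0)$. Then the suboptimal estimator is RGAS, with one $\KL$ function for all $N\in\I_{\ge1}\cup\{\infty\}$ and all solvers. In the exponential case, and if $z$ is RGES, it is RGES with constants that are independent of $N$ and of the solver.
\item[(b)] Consider the exponential case of setting (R), with $\beta_*(r,k)=Cr\lambda^k$. Let $\bar x=\bar x_0$ for $t\le N$ and $\bar x=\hat x(t-N)$ for $t>N$. If $C\lambda^{N/2}\le1$, then the suboptimal estimator satisfies \eqref{eq:rgas} with the function $Cr\lambda^{k/2}$.
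\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\beta_z$ be the $\KL$ function of $z$, and define $\beta'\in\KL$ by
\[
\beta'(r,m):=\max\Big\{\beta_*(3r,m),\ \beta_*\big(3\beta_z(r,\lfloor m/2\rfloor),0\big),\ \beta_*\big(3\beta_z(r,0),\lfloor m/2\rfloor\big)\Big\}.
\]
If $j+k\ge m$, then $j$ or $k$ is at least $\lfloor m/2\rfloor$, and so
\begin{equation}\label{eq:compose}
\beta_*(3\beta_z(r,j),k)\le\beta'(r,m).
\end{equation}
With $e_z(i):=|x(i)-z(i)|$, we have $\bar e=e_z(t_0)$ and $d(i)\le3\max\{d_0(i),e_z(i),e_z(i+1)\}$ in both settings. Insert these bounds into \eqref{eq:window} and estimate $e_z$ by \eqref{eq:rgas}. In each resulting composition, the two time arguments add up to at least $t$ for the initial error, and to at least $t-j$ for the disturbance $d_0(j)$. By \eqref{eq:compose}, $\hat x$ satisfies \eqref{eq:rgas} with $\beta'$, which does not depend on $N$. If $\beta_*$ and $\beta_z$ are exponential, then $\beta'$ has an exponential upper bound.

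(b) For $t\le N$, the claim follows directly from \eqref{eq:window}. For $t>N$, \eqref{eq:window} and $C\lambda^N\le\lambda^{N/2}$ give
\[
|x(t)-\hat x(t)|\le\max\Big\{\lambda^{N/2}|x(t-N)-\hat x(t-N)|,\ \max_{t-N\le i<t}C\lambda^{(t-i)/2}d_0(i)\Big\},
\]
and the claim follows by induction on $t$.
\end{proof}

\begin{remark}
Under the hypotheses of \citet{Schiller2021} and with $\bar x=z(t_0)$, the sequence $\tilde\bchi$ is their candidate solution, and $\hat\bchi$ is a suboptimal solution in their sense. Their bound therefore remains valid alongside ours. This is useful for short horizons, since our rate may be slower than theirs. In setting (R), the bound \eqref{eq:window} improves with $N$ in the following sense: the weight of each disturbance does not depend on $N$, while the weight of the prior error tends to zero.
\end{remark}

\begin{remark}
In setting (S), Theorem~\ref{thm:window} does not assume that any auxiliary estimator is stable. The sets $Z(i)$ may collect the states of several local observers, of several solver runs and of the previous solution. Apart from the prior error and the disturbances, only the error $\delta(i)$ of the best member at each time enters \eqref{eq:window}. This member need not be known and may change at every step.
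\end{remark}

Lemmas~\ref{lem:sum} and~\ref{lem:tail} also improve the dependence on $N$ for the scheme without splicing, from exponential to polynomial as far as bounded disturbances are concerned.

\begin{proposition}\label{prop:upper}
Consider the exponential case with Assumption~\ref{ass:obs}. Every feasible $\hat\bchi$ with $J(\hat\bchi)\le J(\tilde\bchi)$, spliced or not, satisfies
\[
|x(t)-\hat\chi(t)|^a\le\frac{c_\sigma}{c_\alpha}\Big(\bar e^{\,a}+\sum_{i=t_0}^{t-1}d_0(i)^a\Big).
\]
In particular, if $\bar x=z(t_0)$, the gain from $\sup_i d_0(i)$ to the estimation error is $O(N^{1/a})$.
\end{proposition}

\begin{proof}
Inequality \eqref{eq:diss} with $s=t_0$ and $q=t$, together with \eqref{eq:prior}, gives $\alpha(e(t))\le\gamma(\bar e)+J(\hat\bchi)+\sum_{i=t_0}^{t-1}\gamma(d_0(i))$. Now bound $J(\hat\bchi)\le J(\tilde\bchi)=T_{t_0}(\bar x)$ by \eqref{eq:run}. For the last statement, bound $\bar e$ by \eqref{eq:rgas}.
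\end{proof}

\section{Analytical example}\label{sec:example}

We show with one scalar system that neither the splicing step nor Assumption~\ref{ass:growth} can be omitted. Let $\X=\W=\V=\R$, $M>0$, and
\begin{equation}\label{eq:example}
x(t+1)=\tfrac12x(t)+w(t),\qquad y(t)=\max\{-M,\min\{x(t),M\}\}+v(t).
\end{equation}
This system is e-IOSS, its output map is Lipschitz, and the observer $z(t+1)=z(t)/2$ is RGES and feasible. We take $x(0)=z(0)=0$, $w\equiv0$ and $v\equiv M$. Then $x\equiv z\equiv0$, $y\equiv M$, and the prior is $\bar x=z(t_0)=0$. Since the disturbances are bounded, a horizon-independent estimate of the form \eqref{eq:rgas} would bound the estimation error uniformly in $N$ and $t$.

\begin{proposition}\label{prop:lower}
Consider system \eqref{eq:example} with the data above.
\begin{enumerate}
\item[(a)] Let $M=1$, $l(\omega,\nu)=|\omega|^a+|\nu|^a$ and $\Gamma(\chi,\bar x)=|\chi-\bar x|^a$ with $a>0$. For every $t\ge1$, there is a feasible $\bchi$ with $J(\bchi)\le J(\tilde\bchi)$ and
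\[
|x(t)-\chi(t)|\ge\big((1-2^{-a})(N_t-1)\big)^{1/a}.
\]
\item[(b)] Let $\gamma\in\Kinf$ satisfy $\liminf_{r\to\infty}\gamma(r)/\ln r<\infty$, and let $l(\omega,\nu)=\gamma(|\omega|+|\nu|)$ and $\Gamma(\chi,\bar x)=\gamma(|\chi-\bar x|)$. There are $M>0$, times $t_j\to\infty$ and solver outputs such that $|x(t_j)-\hat x(t_j)|\to\infty$ for horizons $N\ge t_j$. This holds both for the restart splice and for the switching splice with $Z(i)=\{\chi(i),z(i)\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The candidate $\tilde\bchi\equiv0$ costs $N_t$. Let $\chi(i)=1$ for $i<t$ and $\chi(t)=\frac12+R$, where $R^a=(1-2^{-a})(N_t-1)$. All residuals vanish, and $J(\bchi)=1+2^{-a}(N_t-1)+R^a=N_t$.

(b) Choose $c_0>0$ and $R_j\to\infty$ with $\gamma(R_j)\le c_0\log_2R_j$, and choose $M$ with $\gamma(M)>4c_0$. Discarding finitely many $j$, we may assume $R_j\ge\max\{4,M^2\}$. Put $t_j:=\lfloor\frac12\log_2R_j\rfloor\ge1$, so that $\log_2R_j\le4t_j$. At time $t_j$, we have $t_0=0$. Let the solver return $\chi(i)=2^{-i}R_j$. Then $\chi(i)\ge\sqrt{R_j}\ge M$ on the whole window, all stage costs vanish, and
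\[
J(\bchi)=\gamma(R_j)\le4c_0t_j<t_j\gamma(M)=J(\tilde\bchi).
\]
Every restarted sequence $\bchi^s$ equals $\bchi$, so the restart splice returns $\bchi$.

For the switching splice, the zero sequence is more expensive than $\bchi$. Any other admissible sequence that ends at zero has a last nonzero entry, at some time $s<t_j$, and pays a positive cost for the next step. Continuing along $\bchi$ from time $s$ costs nothing and is strictly cheaper. Hence the minimizer ends at $\chi(t_j)$. For both rules, $\hat x(t_j)\ge\sqrt{R_j}\to\infty$.
\end{proof}

Part (a) shows that the order $N^{1/a}$ in Proposition~\ref{prop:upper} is attained. For least squares, the worst-case gain of the scheme of \citet{Schiller2021} thus grows like $\sqrt N$, and its full information version can diverge under bounded noise. For the same solver output and $N_t\ge2$, the restart splice gives $|x(t)-\hat x(t)|\le\frac12$, because $\bchi^{t-1}$ is strictly cheaper than $\bchi$ and all competitors of $\bchi$ end in $[0,\frac12]$.

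In part (b), all hypotheses of Theorem~\ref{thm:main}(a) in setting (S) hold except Assumption~\ref{ass:growth}. The same is true in setting (R) if $\gamma$ is bounded by a positive power near zero, as is the Cauchy loss $\ln(1+r^2)$. Together with Remark~\ref{rem:growth}(i), this gives an exact criterion. For costs of the form in part (b), the basic switching splice has a horizon-independent RGAS bound for every unconstrained e-IOSS system satisfying Assumption~\ref{ass:h} and every RGAS auxiliary estimator if and only if $\gamma(r)/\ln r\to\infty$.

\section{Conclusions}

For an undiscounted cost, one comparison with an observer trajectory leaves a worst-case disturbance gain of order $N^{1/a}$. Comparing all tails of the solution with observer-based continuations removes the dependence on the horizon, and it can only lower the cost. Under the stated conditions on the cost and the observer, the guarantee also covers systems that are not exponentially detectable.

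Our analysis is restricted to additive disturbances, and Theorem~\ref{thm:main} still needs a globally stable auxiliary estimator. The constants are not optimized, and we have not evaluated the method numerically. We have proved superlogarithmic growth to be necessary only for the two splicing rules. Whether it is necessary for every scheme that never increases the solver's cost remains open.

\end{document}
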